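# Fidelity Estimation for Typical Target States beyond Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen, and Zhu proved that any state 2-design measurement estimates the fidelity with a Haar-random pure target from a dimension-independent number of samples. We study measurements that are far from designs. One fixed rank-one measurement is applied to each copy, the target is Haar random, and the measured state is arbitrary and may depend on the target. For qubit systems, an explicit convex program involving only the second moment of the measurement bounds the sample complexity of every estimator from below. For Pauli-invariant measurements we attain this bound, up to a constant factor and any fixed relative change in accuracy, provided it lies below a limit set by an overlap parameter. This limit is exponentially large even for random single-qubit measurements. For any measurement whose overlap parameter is smaller than a fixed inverse power of $\log d$, we also find the asymptotic worst-case bias of the linear cross-entropy estimator, and show that its worst-case second moment tends to 3. Finally, for $n\ge C\log(1/\varepsilon)$ qubits, $\mathcal O(\varepsilon^{-2})$ explicit bases that factorize over blocks of $\mathcal O(\log(1/\varepsilon))$ qubits give accuracy $\varepsilon$ for almost all targets from $\mathcal O(\varepsilon^{-2})$ samples. Both counts are optimal.

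---

*Introduction*—Classical shadows [1] allow one to measure an unknown state first and to choose the target of a fidelity estimate afterwards. Which measurements do this efficiently? Yang, Chen, and Zhu [2] separated two versions of the question. For unbiased canonical estimators in dimension $d$, an optimal guarantee for every target needs $\Theta(d^2)$ bases. A guarantee for typical targets, still uniform over the measured state, needs only a state 2-design and hence $\Theta(d)$ bases. A 2-design nevertheless requires exponentially many settings and global entanglement. It remained unclear which property of a measurement makes typical targets easy, and what they cost when that property fails.

Earlier work treats particular measurements. Single-qubit tests certify almost all states [3–7], and the best of them determine the infidelity within a constant factor from constantly many samples [6,7]. They do not estimate the fidelity to a prescribed additive error. Known Pauli protocols that do so for general targets use exponentially many samples [8,9]. Worst-case guarantees are available for shallow approximate designs [10] and for specific shallow ensembles beyond designs [11,12]. For a given measurement and target, unbiased estimators can be optimized numerically [13,14].

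Here we give a general theory for typical targets, with three main results.

1. We determine the sample complexity of every Pauli-invariant measurement, over all estimators, within a range set by an overlap parameter (Theorem 1). The lower bound holds for every measurement on qubits. The design condition is replaced by a small-bias condition on the distribution of measured Pauli operators.
2. For every measurement with small overlap parameter, with or without symmetry, we determine the asymptotic bias and second moment of the linear cross-entropy estimator (Theorem 2).
3. At fixed accuracy, a constant number of constant-depth bases and a constant number of samples suffice for almost all targets (Theorem 3 and Corollary 2).

*Preliminaries*—A measurement on $\mathcal H=\mathbb C^d$ is specified by a finite weighted ensemble $\mathcal E$ of pure states with $\mathbb E_\phi\,\phi=\mathbb 1/d$. Here $\mathbb E_\phi$ is the weighted average and $\phi=|\phi\rangle\langle\phi|$. On input $\rho$, a function $f$ of the outcome has mean
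$$\mathbb E_\rho f=d\,\mathbb E_\phi[\operatorname{tr}(\phi\rho)f(\phi)].$$
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, and $\psi_0=\psi-\mathbb 1/d$. Implicit constants are universal unless stated otherwise.

Call a pure target $\psi$ *estimable from $N$ samples* if some function of $\psi$ and $N$ outcomes is within $\varepsilon$ of $\operatorname{tr}(\rho\psi)$ with probability at least $2/3$, for every state $\rho$. Let $N_{\mathcal E}(\varepsilon)$ be the least $N$ for which the estimable targets have Haar measure at least $1/2$. Our upper bounds in fact hold for all but a fraction $\mathcal O(1/d)$ of targets.

The *overlap parameter* $\chi$ and an associated error scale $\zeta$ are
$$\chi=\max_{\phi\in\mathcal E}d\,\mathbb E_{\phi'}[\operatorname{tr}(\phi\phi')]^2\in[1/d,1],\qquad \zeta=\chi^{1/24}\ln d. \tag{1}$$
One may view $1/\chi$ as an effective number of bases. It is multiplicative under tensor products. A 2-design has $\chi=2/(d+1)$, and random single-qubit Pauli measurements have $\chi=(2/3)^n$.

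*Sample complexity of a general measurement*—Let $d=2^n$, let $Q$ range over the nonidentity Pauli operators, and write $\langle Q\rangle_\phi=\operatorname{tr}(Q\phi)$. Define
$$\pi_Q=\frac1d\,\mathbb E_\phi\langle Q\rangle_\phi^2,\qquad \langle x,y\rangle_\pi=\sum_Q\pi_Q\,x(Q)y(Q). \tag{2}$$
The weights sum to $1-1/d$. Define signs by $PQP=s_P(Q)Q$ for each Pauli operator $P$, and by $Q^{\mathsf T}=\tau(Q)Q$. Let $\mathcal S$ consist of the functions $s_P$, the functions $\tau s_P$, and the zero function. It contains the constant function $\mathbf 1=s_{\mathbb 1}$. Minimizing over real functions $x$ and real numbers $\alpha$, set
$$v_{\mathcal E}(\varepsilon)=\min\Big\{\|x\|_\pi^2:\ \big|\alpha+\langle x,s\rangle_\pi-\delta_{s,\mathbf 1}\big|\le\varepsilon\ \ \forall s\in\mathcal S\Big\}, \tag{3}$$
with value $\infty$ if the constraints are infeasible. This is the least cost of a signed reweighting that turns $\pi$ into a small-bias distribution [15], tested against the characters $s_P$ and their twists $\tau s_P$.

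An ensemble is *Pauli invariant* if it is unchanged by $\phi\mapsto P\phi P$ for all $P$ [16]. Every mixture of stabilizer bases has this property. Any measurement acquires it, with the same weights $\pi_Q$, when preceded by a uniformly random Pauli gate.

**Theorem 1.** *Suppose $d=2^n$, $0<\varepsilon\le1/4$, and $0<\gamma<1$. Write $v=v_{\mathcal E}(\varepsilon)$.*

*(i) If $d>32/(\gamma\varepsilon)$, then*
$$N_{\mathcal E}\big((1-\gamma)\varepsilon\big)\ge\frac{\gamma v}{288\,\varepsilon^2}. \tag{4}$$

*(ii) There is a universal $c>0$ such that, if $\mathcal E$ is Pauli invariant and $v/(\gamma\varepsilon)^2\le c/\zeta$, then*
$$N_{\mathcal E}\big((1+\gamma)\varepsilon\big)\le\Big\lceil\frac{48\,v}{\gamma^2\varepsilon^2}\Big\rceil. \tag{5}$$

Theorems 1–3 are proved in the Supplemental Material. The estimator in (ii) is, up to an additive constant, the sample mean of
$$f(\phi)=\sum_Qx(Q)\langle Q\rangle_\phi\langle Q\rangle_\psi. \tag{6}$$

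Two consequences hold in the range of (ii). First, the sample complexity depends only on the second moment of the ensemble, although shadow norms are defined through its third moment. Second, the hardest inputs can be taken to be mixtures of $P\psi P$, $P\psi^{\mathsf T}P$, and $\mathbb 1/d$, with weights independent of $\psi$. Noise tailored to the target is no harder to handle than these fixed noise maps.

In particular, consider a sequence of Pauli-invariant ensembles with $\zeta\to0$. Its sample complexity is asymptotically bounded at every fixed accuracy if and only if $v_{\mathcal E}(\varepsilon)$ is asymptotically bounded for every $\varepsilon$.

The program can also be solved when its value grows. Split $n$ qubits into fixed blocks of $k$ qubits, put $\theta=1/(2^k+1)$, and define
$$\varepsilon_w=\inf_{\alpha\in\mathbb R,\ \deg A\le w}\ \sup_{j=0,1,\dots}\big|\alpha+\theta^jA(j)-\delta_{j0}\big|, \tag{7}$$
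where $A$ ranges over real polynomials. Set $\varepsilon_{-1}=1/4$.

**Corollary 1.** *Fix $k$, $w\ge0$, and $\varepsilon_w<\varepsilon<\varepsilon_{w-1}$, and let $n\to\infty$ through multiples of $k$. Every ensemble of states that factorize over the blocks has $N_{\mathcal E}(\varepsilon)=\Omega(n^w)$. Independent random Clifford measurements on the blocks achieve $\mathcal O(n^w)$. The constants depend on $k$ and $\varepsilon$. Moreover, $\varepsilon_0=\theta/2$ and*
$$\frac{\theta^{w+1}}{8(w+1)}\le\varepsilon_w\le\theta^{w+1}. \tag{8}$$

The proof is in the End Matter. For single-qubit measurements the optimal cost is $\Theta(1)$ when $1/6<\varepsilon<1/4$ and $\Theta(n)$ when $1/20<\varepsilon<1/6$. It is polynomial at every fixed accuracy, with exponent asymptotic to $\log_3(1/\varepsilon)$.

*Cross-entropy estimation*—The choice $x=\mathbf 1$ in Eq. (6) is the linear cross-entropy statistic [17],
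$$f(\phi)=d\operatorname{tr}(\phi\psi)-1,$$
which makes sense in any dimension. It can be a poor proxy for fidelity in a single basis [18]. Define its worst-case bias and second moment by
$$\beta(\psi)=\max_\rho|\mathbb E_\rho f-\operatorname{tr}(\rho\psi)|,\qquad S(\psi)=\max_\rho\mathbb E_\rho f^2.$$
Let $\lambda(\mathcal E)$ be the largest eigenvalue, on traceless operators, of the measurement channel $\mathcal M(O)=d\,\mathbb E_\phi\operatorname{tr}(\phi O)\phi$. Put
$$\kappa(\mathcal E)=\|d\,\mathbb E_\phi\,\phi\otimes\phi\|,\qquad \Lambda(\mathcal E)=\max\{\lambda(\mathcal E),\kappa(\mathcal E)\}. \tag{9}$$

**Theorem 2.** *Suppose $\mathcal E$ is any measurement ensemble and $\zeta\le\eta\le1$. Let $\psi$ be Haar random, or drawn from a state $t$-design with $t=4\lceil2\ln d/\eta\rceil$. Then, with probability at least $1-2/d$,*
$$\beta(\psi)\le\Lambda(\mathcal E)+\mathcal O(\eta),\qquad S(\psi)\le3+\mathcal O(\eta). \tag{10}$$
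*For Haar-random targets and any sequence of ensembles with $\zeta\to0$, we have $\beta(\psi)-\Lambda(\mathcal E)\to0$ and $S(\psi)\to3$ in probability.*

A 2-design has $\Lambda=2/(d+1)$. When $\zeta\ll\varepsilon$, Theorem 2 shows that the much weaker condition $\Lambda\le\varepsilon/2$ already gives $\mathcal O(\varepsilon^{-2})$ samples. Both entries in Eq. (9) matter. For example, real bases have $\kappa=1$ and cannot distinguish $\psi$ from $\psi^{\mathsf T}$.

For a 2-design, the squared shadow norm of $\psi_0$ is $(1+1/d)^2S(\psi)$. Reference [2] bounded its mean by $2\sqrt2+1$ and observed numerically that it is close to the 3-design value. Theorem 2 proves convergence to that value for every sequence of 2-designs.

Equation (10) also holds, with failure probability $4/d$, for targets from approximate $t$-designs of trace-norm error $d^{-Ct}$, where $C$ is a large constant. Local random circuits of size polynomial in $n$ and $t$ generate such designs [19]. The guarantee therefore covers random-circuit targets under arbitrary preparation noise, provided the measurement itself is ideal.

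*Minimal optimal protocols at fixed accuracy*—A bounded number of bases does not make $\zeta$ small, and rare large overlaps then spoil the cross-entropy estimator. A bounded nonlinear estimator removes this difficulty.

**Theorem 3.** *Suppose $\mathcal E$ is the uniform mixture of $m$ mutually unbiased bases (MUBs), and let*
$$f(\phi)=2-4\exp[-d\operatorname{tr}(\phi\psi)]. \tag{11}$$
*Then, for all targets outside a set of Haar measure $\mathcal O(d\exp(-d^{1/96}))$,*
$$\max_\rho|\mathbb E_\rho f-\operatorname{tr}(\rho\psi)|\le\Lambda(\mathcal E)+\frac4{\sqrt m}+\mathcal O(d^{-1/96}). \tag{12}$$

Choose the least $k$ with $m=2^k+1\ge576/\varepsilon^2$. Divide $n\ge2k$ qubits into one block of size $k$ and further blocks of sizes between $k$ and $2k-1$. Each block has at least $m$ stabilizer MUBs [20]. In setting $j$, measure every block in its $j$th basis.

These $m$ product bases are mutually unbiased, so $\lambda=1/m$. The bases on the first block form a 2-design. Bounding the projectors $\sum_\phi\phi\otimes\phi$ on the other blocks by the identity therefore gives $\kappa\le2/m$. Thus the first two terms in Eq. (12) total at most $\varepsilon/4$. Since $|f|\le2$, Hoeffding's inequality gives the first part of the next result. The converse is proved in the End Matter.

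**Corollary 2.** *Suppose $0<\varepsilon\le1/4$ and $n\ge C\log(1/\varepsilon)$ for a sufficiently large constant $C$. For all but a fraction $1/d$ of targets, the above $\mathcal O(\varepsilon^{-2})$ bases estimate the fidelity with any input to error $\varepsilon$, with confidence $1-\delta$, from $\lceil32\varepsilon^{-2}\ln(2/\delta)\rceil$ samples. Conversely, any mixture of bases with $N_{\mathcal E}(\varepsilon)<\infty$ contains $\Omega(\varepsilon^{-2})$ bases and needs $\Omega(\varepsilon^{-2})$ samples.*

For a fixed partition into equal blocks, the block size is also of optimal order: by Corollary 1, $\Omega(n)$ samples are necessary if $2^k+1<1/(2\varepsilon)$. There is no conflict with the $\Theta(d)$ bases of Ref. [2], which are needed for exact unbiasedness.

*Summary and outlook*—For typical targets and Pauli-invariant measurements of small overlap, the cost of fidelity estimation is the cost of reweighting the measured Pauli operators to small bias. At fixed accuracy, the number of settings, the measurement depth, and the number of samples can all be independent of the system size.

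These results concern sample complexity. Evaluating the estimators requires classical knowledge of the target and need not be efficient. The exponents $1/24$ and $1/96$ are not optimized, so the error bounds are asymptotic in character. It remains open whether Theorem 1(ii) has an analog without Pauli invariance, and how much adaptive, target-dependent measurements can save.

---

## End Matter

*Appendix A: Product measurements*—We prove Corollary 1. The approximation problem (7), and its treatment by generating functions, parallel work on population recovery [21].

Let $q=2^k$ and $L=n/k$. Give the identity operator weight $1/d$, so that $\pi$ becomes a probability distribution. For block $l$, let $y_l(Q)=q-1$ if $Q$ acts trivially there, and $y_l(Q)=-1$ otherwise. For every product ensemble, the $y_l$ are independent under $\pi$, with mean 0 and variance $q-1$. Their elementary symmetric polynomials $Y_i$ are orthogonal, with
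$$\|Y_i\|_\pi^2=\binom Li(q-1)^i.$$

For the lower bound, average $s_P$ over all $P$ that act nontrivially on exactly $j$ blocks. Each such block contributes the factor $\theta+(1-\theta)y_l/(q-1)$, so the average is
$$\bar s_j=\sum_i\binom ji\theta^{j-i}(1-\theta)^i\frac{Y_i}{\|Y_i\|_\pi^2}.$$
Let $w\ge1$, and let $(x,\alpha)$ be feasible at a level $\varepsilon'<\varepsilon_{w-1}$. Extend $x$ by $x(\mathbb 1)=0$. Separating the terms with $i<w$ gives a polynomial $A$ of degree less than $w$ such that
$$\big|\alpha+\theta^jA(j)-\delta_{j0}\big|\le\varepsilon'+\mathcal O_j(\|x\|_\pi L^{-w/2}),\qquad|\alpha|\le\varepsilon'.$$
Fix $\varepsilon''\in(\varepsilon',\varepsilon_{w-1})$. Consider the pairs $(\alpha,A)$ with $|\alpha|\le\varepsilon''$ and error at most $\varepsilon''$ for all $j\le J$. For $J\ge w$ they form nested compact sets with empty intersection, so one of these sets is empty. Hence $\|x\|_\pi^2=\Omega(L^w)$. Theorem 1(i), with small fixed $\gamma$, gives the lower bound. The case $w=0$ is trivial.

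For random Clifford measurements on the blocks, $\pi$ is a product measure. Each block gives weight $1/q$ to the identity and $\theta/q$ to every other Pauli operator. If $P$ is nontrivial on $j$ blocks, then
$$\langle Y_i,s_P\rangle_\pi=\binom ji\theta^{j-i}(1-\theta)^i,\qquad|\langle Y_i,\tau s_P\rangle_\pi|\le(2\theta)^{L-i}.$$
Indeed, on one block a nontrivial character has mean $\theta$, a twisted character has mean $0$ or $2\theta$, and $\langle y_l,s\rangle_\pi=1-\langle\mathbf 1,s\rangle_\pi$ for each such function $s$.

Thus any sequence $\theta^jA(j)$ with $\deg A\le w$ is realized by $x=\sum_{i\le w}c_iY_i$, with coefficients independent of $L$. The twisted inner products and the contribution of $Q=\mathbb 1$ are exponentially small. It follows that $v_{\mathcal E}(\varepsilon')=\mathcal O(L^w)$ for each $\varepsilon'>\varepsilon_w$. Since $\chi=(2\theta)^L$, Theorem 1(ii) applies for large $n$.

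To prove Eq. (8), let $B(z)=(\theta-z)/(1-\theta z)$. On the unit circle, $|B|=1$ and $|B'|\le2$. The rational function $1-[\theta B(z)]^{w+1}$ vanishes at infinity, and its only pole is $1/\theta$, of order $w+1$. Its Taylor coefficients are therefore $\theta^jA(j)$ with $\deg A\le w$. They differ from $\delta_{j0}$ by at most $\theta^{w+1}$, which proves the upper bound.

Conversely, write
$$(1-z)[B(z)/\theta]^{w+1}=\sum_j\mu_jz^j.$$
Then $\mu_0=1$, and $\mu$ annihilates every sequence $\alpha+\theta^jA(j)$ with $\deg A\le w$. Hence $1\le\varepsilon_w\sum_j|\mu_j|$. By Cauchy–Schwarz and Parseval's identity for the derivative, the coefficients of $B^{w+1}$ have absolute sum at most $1+2(w+1)\sqrt{\sum_{j\ge1}j^{-2}}\le4(w+1)$. This proves the lower bound.

Finally, write $h_j=\alpha+\theta^jA(j)$. For $w=0$, the identity $h_1=\theta h_0+(1-\theta)\alpha$ gives $\varepsilon_0\ge\theta/2$, with equality at $A=1$, $\alpha=-\theta/2$. For $\theta=1/3$ and $w=1$, the identity $h_0=6h_1-9h_2+4\alpha$ gives $\varepsilon_1\ge1/20$, with equality at $A(j)=9(1-j)/10$, $\alpha=1/20$. ∎

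*Appendix B: Necessary number of bases*—We use a standard kernel argument. Given $m$ bases, let $Z$ be the Hilbert–Schmidt projection of $\psi$ onto the span of their projectors. This span contains $\mathbb 1$ and has dimension at most $md$, so
$$\mathbb E_\psi\|Z\|_2^2\le\frac1d+\frac{md}{d(d+1)}\le\frac{2m}d.$$
For at least $3/4$ of the targets, $\|Z\|_2^2\le8m/d$. Suppose $m\le d/16$. Then $X=\psi-Z$ is traceless, with
$$\operatorname{tr}(X\psi)\ge\tfrac12,\qquad\|X\|_1\le1+\sqrt{8m}\le4\sqrt m.$$
The normalized positive and negative parts of $X$ have identical outcome distributions. Their fidelities with $\psi$ differ by $2\operatorname{tr}(X\psi)/\|X\|_1\ge1/(4\sqrt m)$. Therefore $N_{\mathcal E}(\varepsilon)<\infty$ forces $m\ge\min\{d/16,\,1/(64\varepsilon^2)\}$.

The bound of $\Omega(\varepsilon^{-2})$ samples is the usual one for the bias of a coin, applied to mixtures of $\psi$ and an orthogonal state. This completes the proof of Corollary 2. ∎

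---

# Supplemental Material

Sections S1 and S2 develop operator-norm bounds for quadratic estimators. Section S3 proves Theorems 1 and 2, and Sec. S4 proves Theorem 3.

We write $\mathbb F$ for the swap on $\mathcal H\otimes\mathcal H$ and $\Gamma$ for transposition of the second factor. The maximally entangled projector is $\Omega=\mathbb F^\Gamma/d$. Under vectorization, $\mathcal M=d\,\mathbb E_\phi\,\phi\otimes\phi^{\mathsf T}$ and $\lambda(\mathcal E)=\|\mathcal M-\Omega\|$.

## S1. Gaussian matrix polynomials

Matrix chaos inequalities bound matrix polynomials through flattenings of their coefficient tensors, up to constant or logarithmic factors [23]. We need leading constant one. To obtain it, we combine the standard Fock representation of Gaussian space [22] with a Cotlar–Stein-type almost-orthogonality estimate.

Let $g\in\mathbb C^d$ be a standard complex Gaussian vector. Then $|\psi\rangle=g/|g|$ is Haar random and independent of $R=|g|^2/d$, and $\mathbb ER=1$.

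The space of square-integrable functions of $g$ is a bosonic Fock space with two particle types. Its annihilation operators are $a_i=\partial/\partial g_i$ and $b_i=\partial/\partial\bar g_i$, and its vacuum is the constant function 1. Multiplication by the coordinates is given by
$$g_i=a_i^\dagger+b_i,\qquad\bar g_i=b_i^\dagger+a_i.$$
We view the sector with particle numbers $(n_a,n_b)$ as a subspace of $(\mathbb C^d)^{\otimes(n_a+n_b)}$. For Hermitian $C$,
$$F_C:=\langle g|C|g\rangle-\operatorname{tr}C=B_C+B_C^\dagger+D_C, \tag{S1}$$
where
$$B_C=\sum_{ij}C_{ij}a_ib_j,\qquad D_C=\sum_{ij}C_{ij}(b_i^\dagger b_j+a_j^\dagger a_i)=\sum_lC_l.$$
Here $C_l$ acts on particle $l$, as $C$ for type $b$ and as $C^{\mathsf T}$ for type $a$. On a given sector, $B_C$ is $\sqrt{n_an_b}$ times the contraction of one particle of each type with $C$.

A Hermitian $d\times d$ matrix function $X(g)$ acts by multiplication on $\mathcal H\otimes\mathrm{Fock}$. Let $\|X\|_{(r)}$ be the norm of its compression to at most $r$ particles. For Hermitian $K$ on $\mathcal H\otimes\mathcal H$ and real $\alpha$, define
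$$X_K(g)=\operatorname{tr}_2\!\big[K(\mathbb 1\otimes(gg^\dagger-\mathbb 1))\big],$$
$$\Lambda_\alpha(K)=\max\{|\alpha|,\|K+\alpha\|,\|K^\Gamma+\alpha\|\},$$
$$\sigma(K)^2=\max\{\|\operatorname{tr}_1K^2\|,\|\operatorname{tr}_2K^2\|\}.$$
If $K$ is viewed as a four-index tensor, then $\sigma(K)$ is the largest norm of a flattening that separates one index from the other three. In particular, it satisfies the triangle inequality and $\sigma(K^\Gamma)=\sigma(K)$.

**Lemma S1.** *Suppose $A_1,\dots,A_r$ are Hermitian, $\|A_l\|\le M$, and $\|A_lA_{l'}\|\le\sigma^2$ for $l\ne l'$. Then $\|\sum_lA_l\|\le M+r\sigma$.*

**Lemma S2.** *For all $K$, $\alpha$, and $r$ as above, $\|X_K+\alpha\|_{(r)}\le\Lambda_\alpha(K)+2r\sigma(K)$.*

**Lemma S3.** *Suppose $X$ is a Hermitian matrix polynomial of degree at most four in $g,\bar g$. Then $\mathbb E\operatorname{tr}X^{2p}\le d\,\|X\|_{(4p)}^{2p}$ for every positive integer $p$.*

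*Proof of Lemma S1.* The operator $\sum_lA_l^2$ has the same norm as the block Gram matrix $(A_lA_{l'})_{l,l'}$. That norm is at most $M^2+(r-1)\sigma^2$. The remaining terms of $(\sum_lA_l)^2$ contribute at most $r(r-1)\sigma^2$. The total is at most $M^2+r^2\sigma^2$. ∎

*Proof of Lemma S2.* Write $\sigma=\sigma(K)$. By Eq. (S1), $X_K$ consists of a pair-annihilation term, its adjoint, and a number-preserving term. The pair-annihilation term is $\sqrt{n_an_b}\le r/2$ times a flattening of $K$ from three indices to one. Together with its adjoint, it contributes at most $r\sigma$.

The number-preserving term is $\sum_lK_l$, where $K_l$ acts on $\mathcal H$ and particle $l$ as $K$ or $K^\Gamma$. For $l\ne l'$, the entries of $K_lK_{l'}$ are
$$\sum_y(K_l)_{xi,yj}\,(K_{l'})_{yi',zj'}.$$
This is the composition of the flattening $j\mapsto(x,i,y)$ of the first tensor with the flattening $(y,z,j')\mapsto i'$ of the second. Hence
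$$\|K_lK_{l'}\|\le\sigma^2. \tag{S2}$$
Multiplying on both sides by spectral projectors shows that the positive parts $(K_l)_+$ also satisfy Eq. (S2). Their norms are at most $\Lambda_\alpha(K)-\alpha$, which is nonnegative. Lemma S1 gives
$$\sum_lK_l+\alpha\le\sum_l(K_l)_++\alpha\le\Lambda_\alpha(K)+r\sigma.$$
Replacing $(K,\alpha)$ by $(-K,-\alpha)$ gives the opposite bound. ∎

*Proof of Lemma S3.* We have $\mathbb E\operatorname{tr}X^{2p}=\sum_{x=1}^d\|X^p(|x\rangle\otimes1)\|^2$. Each application of $X$ creates at most four particles, so every factor may be replaced by its compression. ∎

## S2. Bias and second moment of quadratic estimators

**Proposition S1.** *Suppose $T\ge1$ and the traceless Hermitian operators $C_\phi$ satisfy, for every $\phi\in\mathcal E$,*
$$\|C_\phi\|_2\le T,\qquad d\,\mathbb E_{\phi'}C_{\phi'}^2\le T^2\mathbb 1,\qquad d\,\mathbb E_{\phi'}[\operatorname{tr}(C_\phi C_{\phi'})]^2\le T^4\chi. \tag{S3}$$
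*Suppose also that $K_1=d\,\mathbb E_\phi\,\phi\otimes C_\phi$ commutes with $\mathbb F$. Define*
$$f(\phi)=d\operatorname{tr}(C_\phi\psi),\qquad K=K_1-\frac{\mathbb F}d+\frac{\mathbb 1}{d^2},\qquad W_0=d\,\mathbb E_\phi\|C_\phi\|_2^2\,\phi.$$
*Let $|\alpha|\le1$, $\zeta\le\eta\le1$, and $p=\lceil2\ln d/\eta\rceil$. If $\psi$ is Haar random or drawn from a $4p$-design, then with probability at least $1-2/d$,*
$$\max_\rho|\mathbb E_\rho f+\alpha-\operatorname{tr}(\rho\psi_0)|\le\Lambda_\alpha(K)+\mathcal O(T\eta), \tag{S4}$$
$$\max_\rho\mathbb E_\rho f^2\le3\|W_0\|+\mathcal O(T^2\eta). \tag{S5}$$

*Proof.* The left-hand sides are the norms of $\Delta_\psi+\alpha$ and $W_\psi$, where
$$\Delta_\psi=d\,\mathbb E_\phi f(\phi)\phi-\psi_0,\qquad W_\psi=d\,\mathbb E_\phi f(\phi)^2\phi.$$
Since the $C_\phi$ are traceless,
$$X_K(g)=R\Delta_\psi,\qquad W(g):=d\,\mathbb E_\phi F_{C_\phi}^2\,\phi=R^2W_\psi. \tag{S6}$$

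*Kernel estimates.* Abbreviate $C=C_\phi$, $C'=C_{\phi'}$, $o=|\langle\phi|\phi'\rangle|$, and $y=\operatorname{tr}(C^2C'^2)=\|CC'\|_2^2$. Then
$$d\,\mathbb E_{\phi'}o^2=1,\qquad d\,\mathbb E_{\phi'}o^4\le\chi,\qquad y\le T^4,\qquad d\,\mathbb E_{\phi'}y\le T^4.$$
Hölder's inequality and Eq. (S3) give, for every $\phi$,
$$d\,\mathbb E_{\phi'}\,o\,|\operatorname{tr}(CC')|\le T^2\chi^{1/2}, \tag{S7}$$
$$d\,\mathbb E_{\phi'}\,o\,y\le T^4\chi^{1/4},\qquad d\,\mathbb E_{\phi'}\,o^2\sqrt y\le T^2\chi^{1/2}. \tag{S8}$$
We use the Schur test: a Hermitian, possibly matrix-valued, kernel $G(\phi,\phi')$ defines an operator $[G]$ on $L^2(\mathcal E)$ of norm at most $\max_\phi\mathbb E_{\phi'}\|G(\phi,\phi')\|$.

Define $(Vu)(\phi)=\sqrt d\langle\phi|u\rangle$ and $(\tilde Vu)(\phi)=\sqrt d\,C_\phi u$. Then $V$ is an isometry and $\|\tilde V\|\le T$. With $K_2=d\,\mathbb E_\phi\,\phi\otimes C_\phi^2$, direct expansion gives
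$$\operatorname{tr}_2K_1^2=V^\dagger\big[d\langle\phi|\phi'\rangle\operatorname{tr}(CC')\big]V,$$
$$\operatorname{tr}_2K_2^2=V^\dagger\big[d\langle\phi|\phi'\rangle y\big]V,\qquad\operatorname{tr}_1K_2^2=\tilde V^\dagger\big[d\,o^2CC'\big]\tilde V.$$
Swap symmetry gives $\operatorname{tr}_1K_1^2=\operatorname{tr}_2K_1^2$. Also $\sigma(\mathbb F/d-\mathbb 1/d^2)\le d^{-1/2}\le\chi^{1/4}$. Consequently,
$$\sigma(K)\le2T\chi^{1/4},\qquad\sigma(K_2)\le T^2\chi^{1/8}. \tag{S9}$$

Let $B$, $D$, and $C_l$ act on $L^2(\mathcal E)\otimes\mathrm{Fock}$ pointwise in $\phi$, with $C=C_\phi$. On at most $r$ particles,
$$\|BV\|\le\tfrac r2T\chi^{1/4},\qquad\|C_lC_{l'}V\|\le T^2\chi^{1/8}\quad(l\ne l'). \tag{S10}$$
To see this, extend both maps to the full tensor space and multiply each by its adjoint. Apart from the factor $n_an_b$, the first gives the kernel $d\langle\phi|\phi'\rangle\operatorname{tr}(CC')$, controlled by Eq. (S7). The second gives a kernel of pointwise norm $d\,o\,\|CC'\|^2\le d\,o\,y$, controlled by Eq. (S8).

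*Normal ordering.* The canonical commutation relations yield
$$[B_C,B_C^\dagger]=\|C\|_2^2+D_{C^2},\qquad[B_C,D_C]=2B_{C^2},\qquad D_C^2=D_{C^2}+\sum_{l\ne l'}C_lC_{l'}.$$
Therefore
$$F_C^2=\|C\|_2^2+2F_{C^2}+\big[(B_C+B_C^\dagger+2D_C)B_C+\text{h.c.}\big]+\sum_{l\ne l'}C_lC_{l'}.$$
Sandwich this identity between $V^\dagger$ and $V$. The left side becomes $W$, and the first two terms on the right become $W_0+2X_{K_2}$. On at most $r-2$ particles, $\|B+B^\dagger+2D\|\le3rT$. By Eq. (S10), the remaining terms thus have compressed norm at most $4r^2T^2\chi^{1/8}$.

Both $K_2$ and $K_2^\Gamma$ lie between $0$ and $W_0\otimes\mathbb 1$, so $\Lambda_0(K_2)\le\|W_0\|$. Take $r=4p=\mathcal O(\ln d/\eta)$. Since $\eta\ge\zeta$, we have $r^2\chi^{1/8}=\mathcal O(\eta)$. Lemma S2 and Eq. (S9) now give
$$\|X_K+\alpha\|_{(4p)}\le\Lambda_\alpha(K)+\mathcal O(T\eta),\qquad\|W\|_{(4p)}\le3\|W_0\|+\mathcal O(T^2\eta). \tag{S11}$$

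*Return to the sphere.* Apply Jensen's inequality to the average over $R$ in Eq. (S6), and then Lemma S3:
$$\mathbb E\operatorname{tr}(\Delta_\psi+\alpha)^{2p}\le d\,\|X_K+\alpha\|_{(4p)}^{2p},\qquad\mathbb E\operatorname{tr}W_\psi^{2p}\le d\,\|W\|_{(4p)}^{2p}.$$
These expectations have degree at most $4p$ in $\psi$, so they are the same for a $4p$-design. By Markov's inequality, each operator norm exceeds $1+\eta$ times its bound in Eq. (S11) with probability at most $d(1+\eta)^{-2p}\le1/d$. The factor $1+\eta$ is absorbed into the errors, because $\Lambda_\alpha(K)=\mathcal O(T)$ and $\|W_0\|\le T^2$. ∎

## S3. Proofs of results on general measurements

### A. Proof of Theorem 1(i)

We dualize Eq. (3) into a two-point testing problem, following the general method of Ref. [24]. Fix $t>0$ with $t^2<v$. The set
$$\big\{(\alpha+\langle x,s\rangle_\pi+e_s)_{s\in\mathcal S}:\ \alpha\in\mathbb R,\ \|x\|_\pi\le t,\ |e_s|\le\varepsilon\big\}$$
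is closed and convex, and it does not contain $(\delta_{s,\mathbf 1})_s$. Separation gives a real vector $\mu$ with
$$\sum_s\mu_s=0,\qquad\mu_{\mathbf 1}>t\|h\|_\pi+\varepsilon\sum_s|\mu_s|,\qquad h:=\sum_s\mu_s\,s.$$
Scale $\mu$ so that $\mu_{\mathbf 1}=(2-\gamma)\varepsilon$. Its positive and negative parts $\mu^\pm$ then have a common mass $M<1-\gamma/2$, and $\|h\|_\pi<2\varepsilon/t$.

For $s\in\mathcal S$, put
$$\psi_s=\frac1d\Big(\mathbb 1+\sum_Qs(Q)\langle Q\rangle_\psi Q\Big).$$
This operator is one of the states $P\psi P$, $P\psi^{\mathsf T}P$, or $\mathbb 1/d$. Define
$$\rho_\pm=\sum_s\mu_s^\pm\psi_s+(1-M)\frac{\mathbb 1}d.$$

We use $\mathbb E_\psi\langle Q\rangle_\psi\langle Q'\rangle_\psi=\delta_{QQ'}/(d+1)$. For $s\ne\mathbf 1$, the sum $\sum_Qs(Q)$ is $-1$, $\pm d-1$, or $0$. Hence $\mathbb E_\psi\operatorname{tr}(\psi\psi_s)\le2/d$. By Markov's inequality, with probability at least $7/8$,
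$$\operatorname{tr}[\psi(\rho_+-\rho_-)]\ge(2-\gamma)\varepsilon-\frac{32}d>2(1-\gamma)\varepsilon. \tag{S12}$$

The relative entropy of the two outcome distributions is at most their chi-square divergence. Since $\rho_-\ge\gamma\mathbb 1/(2d)$, it is at most
$$\frac2\gamma\,\mathbb E_\phi\Big(\sum_Qh(Q)\langle Q\rangle_\psi\langle Q\rangle_\phi\Big)^2.$$
The Haar mean of this expression is at most $2\|h\|_\pi^2/\gamma\le8\varepsilon^2/(\gamma t^2)$. With probability at least $7/8$, the relative entropy is therefore at most $64\varepsilon^2/(\gamma t^2)$.

Both events hold for at least $3/4$ of the targets. If $N=N_{\mathcal E}((1-\gamma)\varepsilon)$ is finite, one of these targets is estimable from $N$ samples. By Eq. (S12), the two $N$-sample distributions then have total variation distance at least $1/3$. Pinsker's inequality gives $64N\varepsilon^2/(\gamma t^2)\ge2/9$. Letting $t^2\uparrow v$ proves Eq. (4). ∎

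### B. Proof of Theorem 1(ii)

Let $(x,\alpha)$ be optimal in Eq. (3). The constraints for $s=0$ and $s=\mathbf 1$ give $v\ge(1-2\varepsilon)^2\ge1/4$. Put $T=8v/(\gamma\varepsilon)\ge1$, and replace $x(Q)$ by zero wherever $|x(Q)|>T$. This does not increase $\|x\|_\pi$, and it changes each $\langle x,s\rangle_\pi$ by at most $v/T=\gamma\varepsilon/8$.

Set
$$C_\phi=\frac1d\sum_Qx(Q)\langle Q\rangle_\phi Q,$$
which produces the estimator (6). Clearly $\|C_\phi\|_2\le T$. Pauli invariance gives $\mathbb E_\phi\langle Q\rangle_\phi\langle Q'\rangle_\phi=d\pi_Q\delta_{QQ'}$. It also makes $W_0$ and $\mathbb E_\phi C_\phi^2$ commute with every Pauli operator. Taking traces, we obtain
$$W_0=d\,\mathbb E_\phi C_\phi^2=\|x\|_\pi^2\,\mathbb 1.$$
Moreover,
$$d\,\mathbb E_{\phi'}[\operatorname{tr}(C_\phi C_{\phi'})]^2=\sum_Q\pi_Q\,x(Q)^4\langle Q\rangle_\phi^2\le T^4\chi,$$
because $d\,\mathbb E_{\phi'}[\operatorname{tr}(\phi\phi')]^2=1/d+\sum_Q\pi_Q\langle Q\rangle_\phi^2$. Finally,
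$$K_1=\sum_Q\pi_Q\,x(Q)\,Q\otimes Q$$
is swap symmetric. All hypotheses of Proposition S1 hold.

The vectorized Pauli operators diagonalize both $K_1^\Gamma$ and $K_1$. On the vector of $P$, their eigenvalues are $\langle x,s_P\rangle_\pi$ and $\langle x,\tau s_P\rangle_\pi$, respectively. Since $K^\Gamma=K_1^\Gamma-\Omega+\mathbb 1/d^2$ and $\|K-K_1\|\le2/d$, the constraints imply
$$\Lambda_\alpha(K)\le\varepsilon+\frac{\gamma\varepsilon}8+\frac2d.$$

Apply Proposition S1 with $\eta=\zeta$. By assumption, $T\zeta\le8c\gamma\varepsilon$ and $T^2\zeta\le64cv$. Also $1/d\le\chi=\mathcal O(\zeta)$. For small enough $c$ and all but a fraction $2/d$ of targets, the estimator $f+\alpha+1/d$ has bias at most $(1+\gamma/2)\varepsilon$ and variance at most $4v$ on every input. Chebyshev's inequality for the sample mean proves Eq. (5). ∎

### C. Proof of Theorem 2

Take $C_\phi=\phi-\mathbb 1/d$, $T=1$, and $\alpha=0$. Then
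$$W_0=d\,\mathbb E_\phi C_\phi^2=\Big(1-\frac1d\Big)\mathbb 1,\qquad d\,\mathbb E_{\phi'}[\operatorname{tr}(C_\phi C_{\phi'})]^2\le\chi-\frac1d.$$
The operator $K_1=d\,\mathbb E_\phi\,\phi\otimes\phi-\mathbb 1/d$ is swap symmetric, and $|\Lambda_0(K)-\Lambda(\mathcal E)|\le2/d$. Proposition S1 proves Eq. (10).

The two trace moments used in that proposition are linear functionals of $\psi^{\otimes t}$ of norm $d^{\mathcal O(t)}$. The thresholds in Markov's inequality can be taken to be at least $\eta\ge d^{-\mathcal O(1)}$. A design error of $d^{-Ct}$ therefore adds at most $1/d$ to each failure probability. This proves the extension stated after the theorem.

Now let $\zeta\to0$, so that $d\to\infty$. Lemma S3 and Eq. (S11), with $\eta=\zeta$, give
$$(\mathbb E\|X_K\|^2)^{1/2}\le\Lambda_0(K)+o(1),\qquad(\mathbb E\|W\|^2)^{1/2}\le3+o(1). \tag{S13}$$
It suffices to prove matching lower bounds on $\mathbb E\|X_K\|$ and $\mathbb E\|W\|$. The variances then tend to zero, and $R\to1$ in probability transfers the result through Eq. (S6).

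Write $\Lambda_0=\Lambda_0(K)$ and $\sigma=\sigma(K)=o(1)$. Choose a unit eigenvector of $K$ or $K^\Gamma$ whose eigenvalue has modulus $\Lambda_0$. As a one-particle vector, it is a function $u(g)=A\bar g$ or $u(g)=Ag$ with $\|A\|_2=1$. Pairing the eigenvalue equation with unit product vectors gives $\Lambda_0\|A\|\le\sigma$. The variable $|u(g)|^2$ has mean 1 and variance $\|A\|_4^4\le\|A\|^2$. Hence
$$\Lambda_0=\big|\mathbb E\langle u(g)|X_K(g)|u(g)\rangle\big|\le\mathbb E\|X_K\|+\|A\|\,(\mathbb E\|X_K\|^2)^{1/2}.$$
If $\Lambda_0\ge\sqrt\sigma$, this gives $\mathbb E\|X_K\|\ge\Lambda_0-\mathcal O(\sqrt\sigma)$. Otherwise the same bound is trivial.

For the second moment, let $z=d\operatorname{tr}(\phi\psi)$, whose Haar moments satisfy $\mathbb Ez^j\to j!$. Testing $W$ on $\psi$ gives
$$\mathbb E\|W\|\ge\mathbb ER^2\cdot\mathbb E[z(z-1)^2]\to6-4+1=3.\qquad∎$$

## S4. Proof of the result on mutually unbiased bases

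Let $h(z)=2-4e^{-z}$, and denote the states of basis $j$ by $\phi_{jx}$. Define
$$H_j(g)=\sum_xh(|\langle\phi_{jx}|g\rangle|^2)\,\phi_{jx},\qquad X(g)=\frac1m\sum_jH_j(g)-\frac{gg^\dagger}{\max\{d,|g|^2\}}.$$
Then $\|X(g)\|\le3$, and the bias in Theorem 3 is $\|X(\sqrt d\,|\psi\rangle)\|$. Put $\beta_*=\Lambda(\mathcal E)+4/\sqrt m$.

**Lemma S4.** *For $r\ge1$, $\|X\|_{(r)}\le\beta_*+\mathcal O(rd^{-1/8})$.*

*Proof.* Put $\delta=d^{-1/2}$. On a sector with at most $r$ particles, define the projectors
$$\Pi_{jl}=\sum_x\phi_{jx}\otimes(\phi_{jx})_l,$$
using the transposition convention of Sec. S1. For fixed $j$ they commute. Let $\Omega_l$ be $\Omega$ acting on $\mathcal H$ and particle $l$ if that particle has type $a$, and zero otherwise. Then $\Omega_l\le\Pi_{jl}$. For $l\ne l'$,
$$\|\Pi_{jl}\Pi_{j'l'}\|\le\delta\quad(j\ne j'),\qquad\|\Pi_{jl}\Omega_{l'}\|\le\delta. \tag{S14}$$
The first product is block diagonal with blocks $\phi_{jx}\phi_{j'y}$, each of norm $\delta$. The second bound follows from $\Omega_{l'}\Pi_{jl}\Omega_{l'}=\Omega_{l'}/d$.

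When the system is in state $\phi_{jx}$, the operator $\sum_l\Pi_{jl}$ counts the particles in the two modes of the Gaussian coordinate $\xi=\langle\phi_{jx}|g\rangle$. Let $E_j$ project onto count one, and let $J_j$ project onto count at least two.

The wave functions of count at most one are $1,\xi,\bar\xi$. Since $\mathbb Eh(|\xi|^2)=0$ and $\mathbb E[|\xi|^2h(|\xi|^2)]=1$, phase invariance gives
$$(1-J_j)H_j(1-J_j)=E_j.$$
As $\|H_j\|\le2$, every unit vector $u$ satisfies
$$|\langle u,(H_j-E_j)u\rangle|\le4\|J_ju\|. \tag{S15}$$

The projector $J_j$ is the support of $Z_j=\sum_{l<l'}\Pi_{jl}\Pi_{jl'}$, whose nonzero eigenvalues are at least one. From any two pairs of particles one can select two distinct particles, one in each pair. Equation (S14) therefore gives
$$\|J_jJ_{j'}\|\le\|Z_jZ_{j'}\|\le r^4\delta\qquad(j\ne j').$$
By Lemma S1, $\|m^{-1}\sum_jJ_j\|\le1/m+r^2\delta^{1/2}$. Averaging Eq. (S15) and applying Cauchy–Schwarz, we obtain
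$$\Big\|\frac1m\sum_j(H_j-E_j)\Big\|_{(r)}\le\frac4{\sqrt m}+4r\delta^{1/4}. \tag{S16}$$

Next write $E_j=\sum_lE_{jl}$, where $E_{jl}=\Pi_{jl}\prod_{l'\ne l}(1-\Pi_{jl'})$. Set
$$G_l=\frac1m\sum_jE_{jl}-\Omega_l.$$
Since $E_{jl}\le\Pi_{jl}$, we have $G_l\le\lambda(\mathcal E)$ for type $a$ and $G_l\le\kappa(\mathcal E)$ for type $b$. Equation (S14) gives $\|(1-E_{jl})\Omega_l\|\le r\delta$. Hence
$$\Omega_l\le E_{jl}\Omega_lE_{jl}+2r\delta\le E_{jl}+2r\delta,$$
so $\|G_l\|\le\Lambda(\mathcal E)+2r\delta$. For $l\ne l'$ we have $E_{jl}E_{jl'}=0$, and Eq. (S14) then gives $\|G_lG_{l'}\|\le4\delta$. Lemma S1 yields
$$\Big\|\frac1m\sum_jE_j-\sum_l\Omega_l\Big\|_{(r)}\le\Lambda(\mathcal E)+\mathcal O(r\delta^{1/2}). \tag{S17}$$

Finally, $gg^\dagger/d=\mathbb 1/d+X_{\mathbb F/d}$ and $\sigma(\mathbb F/d)=\delta$. The decomposition in the proof of Lemma S2 shows that
$$\Big\|\frac{gg^\dagger}d-\sum_l\Omega_l\Big\|_{(r)}=\mathcal O(r\delta).$$
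Replacing the denominator $d$ by $\max\{d,|g|^2\}$ changes the matrix pointwise by at most $|R-1|=|F_{\mathbb 1}|/d$ in norm. By Eq. (S1), $\|F_{\mathbb 1}u\|=\mathcal O(r\sqrt d)$ for unit vectors with at most $r$ particles. This replacement therefore costs another $\mathcal O(r\delta)$. Combining these bounds with Eqs. (S16) and (S17) proves the lemma. ∎

*Proof of Theorem 3.* We pass from Lemma S4 to a tail bound by a Herbst-type differential inequality; compare Ref. [25].

Let $u$ be a unit vector with mean particle number $\nu$, possibly carrying an auxiliary index on which $X$ does not act. Its component with more than $r$ particles has norm at most $\sqrt{\nu/r}$. Since $X$ is bounded, Lemma S4 with $r=\lceil d^{1/12}\rceil$ gives
$$|\langle u,Xu\rangle|\le\beta_*+\mathcal O\big((1+\sqrt\nu)\,d^{-1/24}\big). \tag{S18}$$
In terms of the $2d$ real coordinates of $g$, we have $\nu=\frac12\sum_i\mathbb E|\partial_iu|^2$.

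The function $X$ is Lipschitz, and almost everywhere
$$\Big\|\sum_i(\partial_iX)^2\Big\|=\mathcal O(1). \tag{S19}$$
Indeed, the square root of the left side is a seminorm that is invariant under orthogonal changes of coordinates. For $H_j$, work in basis $j$ and use the bounded gradient of $\xi\mapsto h(|\xi|^2)$. For the last term of $X$, each of the $2d$ derivatives has norm at most $2/\sqrt d$.

For real $t$, let $Z(t)=\mathbb E\operatorname{tr}e^{tX}$. Regard $u=e^{tX/2}/\sqrt{Z(t)}$ as a unit vector for the Hilbert–Schmidt norm. In an eigenbasis of $X$, the scalar inequality
$$\Big(\frac{e^{tx/2}-e^{ty/2}}{x-y}\Big)^2\le\frac{t^2}8\,(e^{tx}+e^{ty})$$
gives
$$\|\partial_ie^{tX/2}\|_2^2\le\frac{t^2}4\operatorname{tr}\big[(\partial_iX)^2e^{tX}\big].$$
By Eq. (S19), $\nu=\mathcal O(t^2)$. Equation (S18) becomes
$$\Big|\frac{Z'(t)}{Z(t)}\Big|\le\beta_*+\mathcal O\big((1+|t|)\,d^{-1/24}\big).$$
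Integrating from $Z(0)=d$ to $t=\pm d^{1/48}$ gives $Z(t)\le d\exp(|t|\beta_*+\mathcal O(1))$. Markov's inequality then yields
$$\Pr\big\{\|X(g)\|>\beta_*+d^{-1/96}\big\}=\mathcal O\big(d\exp(-d^{1/96})\big).$$

Except with probability $2\exp(-\Omega(\sqrt d))$, we have $|R-1|\le d^{-1/4}$. On that event, $\|X(g)-X(\sqrt d\,|\psi\rangle)\|=\mathcal O(d^{-1/4})$, because $zh'(z)$ is bounded on $[0,\infty)$. This proves Eq. (12). ∎
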